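\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ctO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\epsilon}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\dz}{d^\Phi_z}
\newcommand{\mf}{\textit{PZRL-MF}}
\newcommand{\mb}{\textit{PZRL-MB}}
\newcommand{\norm}[1]{\lVert#1\rVert}
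\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Idx}{Index}

\title{Policy Zooming Revisited: A Short Regret Analysis for\\
Average-Reward Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two policy zooming algorithms of Kar and Singh for average-reward reinforcement learning in Lipschitz MDPs, and give a short, self-contained proof that their regret against a policy class $\Phi$ is $\ctO(T^{1-1/\deff})$. For the model-free algorithm \mf\ we recover $\deff=\dz+2$, where $\dz$ is the zooming dimension. For the model-based algorithm \mb\ on a $d_\cS$-dimensional state space we obtain $\deff=2d_\cS+\dz+2$, one less than the known value. Both bounds follow from one count of the played policies, grouped by the smallest radius that each attains. The model-based index is controlled by two solutions of the Poisson equation of the true chain, so the span of the optimistic value iterates never has to be bounded.
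\end{abstract}

\section{Introduction}
In average-reward reinforcement learning (RL), an agent controls an unknown Markov decision process (MDP) along a single trajectory. Its regret after $T$ steps compares the reward it has collected with the long-run performance of the best policy in a class $\Phi$. For Lipschitz MDPs on continuous spaces, regret bounds have the form $\ctO(T^{1-1/\deff})$, where $\ctO$ hides logarithmic factors and $\deff$ is called the effective dimension. \citet{kar2024} proposed to discretize $\Phi$ adaptively. Their main theorems give $\deff=\dz+2$ for a model-free algorithm, \mf, and $\deff=2d_\cS+\dz+3$ for a model-based one, \mb. The zooming dimension $\dz$ measures how many near-optimal policies there are.

In this work we give a simpler proof of both theorems, for the same algorithms and the same zooming dimension. The only probabilistic inequalities we quote are those of Azuma--Hoeffding and Efron--Stein. Our starting point is the argument for multi-armed bandits.

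\textbf{Zooming in Lipschitz bandits.} The analysis of \citet{kleinberg2008} rests on two facts. An arm is selected only while its confidence radius is at least a fixed fraction of its suboptimality, and a new arm is activated only outside the existing confidence balls. Arms with radius about $x$ therefore form an $x$-separated set of $\cO(x)$-optimal arms, and the zooming dimension bounds the size of such a set.

\subsection{Challenges}
Three things change when the arms are policies. First, rewards are Markovian and every change of policy has a cost. Second, the model-based index is the gain of an optimistic model, which need not inherit the ergodicity of the true one. Third, a radius keeps shrinking during an episode, after the policy has been selected. Constant factors matter in the last two points: $\Phi$ need not be a doubling space, so a covering bound at one scale says nothing about half that scale.

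\subsection{Contributions}
\quad 1.~We charge to each policy its \emph{realized} regret, which includes its noise and its switching costs, and group the policies by radius. One count (Proposition~\ref{prop:count}) then serves both algorithms. It makes unnecessary the separate fluctuation bound and the two bounds on the total number of episodes in \citet{kar2024}.

2.~We bound the model-based index by applying the optimistic Bellman operator once to each of two test functions (Lemma~\ref{lem:index}). The upper test function solves the Poisson equation of the true chain for the reward \emph{plus a multiple of the cell diameter}. This is the main simplification. It replaces two inductions over the value iterates, as well as a bound on their span that was proved by hitting times in one case and by perturbing multi-step kernels in another.

3.~We take union bounds over the time at which a policy is first played. The concentration events therefore involve no covers of $\Phi$, and need no induction to show that each set of a cover holds only one active policy. We also need no sensitivity theorem for stationary distributions.

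4.~The shorter argument lowers the effective dimension of \mb\ by one.

\subsection{Past Works}
\textit{\underline{Lipschitz bandits}}: Lemma~\ref{lem:select} and the separation argument are those of \citet{kleinberg2008}. Summing regret by scale is also how \citet{bubeck2011} analyze tree search. \citet{azar2014} combine tree search with doubling episodes to handle correlated rewards, and apply it to policy search. They obtain the model-free exponent, in terms of a near-optimality dimension, for a different algorithm that is given a covering tree. Our model-free proof is a combination of these ideas.

\textit{\underline{Average reward RL}}: Optimistic value iteration, with a hitting-time bound on the span of its iterates, comes from \citet{jaksch2010}. Bounding a gain by a test function is classical \citep{odoni1969}, and \citet{qian2019} prove optimism by testing against the true bias, as we do in the first half of Lemma~\ref{lem:index}. \citet{ortner2020} obtains a short analysis of finite ergodic MDPs by treating policies as arms. Cells that inherit the samples of their ancestors are analyzed by \citet{sinclair2023} and \citet{kar2024,kar2025}, and the three-term split in Lemma~\ref{lem:good} follows the latter two papers.

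\textit{\underline{Markov chains}}: Turning Markovian noise into a martingale through the Poisson equation is standard \citep{metivier1984,glynn2002}, and \citet{kar2024} do so too. The identity behind Theorem~\ref{thm:lip} is the usual perturbation formula, which goes back to \citet{schweitzer1968}.

\section{Problem Setup}
\textbf{Notation.} For a bounded function $f$ let $\spn(f):=\sup f-\inf f$ and $\mu(f):=\int f\,d\mu$. The total variation norm $\norm{\cdot}$ is normalized as an $L^1$ norm, so that probability measures $\mu,\mu'$ satisfy
\begin{equation}\label{eq:tv}
|\mu(f)-\mu'(f)|\le\tfrac12\norm{\mu-\mu'}\spn(f).
\end{equation}
We write $a\vee b$ for $\max\{a,b\}$. Fix a horizon $T\ge3$ and $\delta\in(0,1)$, and put $\iota:=\log(T/\delta)\ge1$. Constants may depend on the problem, but not on $T$ or $\delta$.

The MDP has finite-dimensional state and action spaces $\cS$ and $\cA$ with metrics $\rho_\cS$ and $\rho_\cA$, an unknown transition kernel $p$, and a reward $r:\cS\times\cA\to[0,1]$. The class $\Phi$ consists of measurable maps $\phi:\cS\to\cA$. We write $r_\phi(s):=r(s,\phi(s))$ and $P_\phi(s,\cdot):=p(s,\phi(s),\cdot)$.

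\begin{assum}[Lipschitz continuity]\label{as:lip}
The maps $(s,a)\mapsto r(s,a)$ and $(s,a)\mapsto p(s,a,\cdot)$ are $L_r$- and $L_p$-Lipschitz, the latter in $\norm{\cdot}$, with respect to $\rho_\cS(s,s')+\rho_\cA(a,a')$.
\end{assum}

\begin{assum}[Ergodicity]\label{as:erg}
There are $C\ge1$ and $\alpha\in(0,1)$ such that each $P_\phi$, $\phi\in\Phi$, has a stationary law $\mu_\phi$ with $\norm{P^t_\phi(s,\cdot)-\mu_\phi}\le C\alpha^t$ for all $s\in\cS$ and $t\ge0$.
\end{assum}

The case $t=0$ forces $C\ge1$ as soon as $\cS$ has two points. Put
\[
m^\star:=\lceil\log_{1/\alpha}C\rceil+1,\qquad H:=\frac{\min\{C,m^\star\}}{1-\alpha}\ge1.
\]
The average reward of $\phi$ is $J(\phi)=\mu_\phi(r_\phi)$. With $J^\star:=\sup_\Phi J$, the suboptimality of $\phi$ is $\Delta(\phi):=J^\star-J(\phi)$, and the regret is
\[
\cR_\Phi(T):=TJ^\star-\sum_{t=0}^{T-1}r(s_t,a_t).
\]
The class $\Phi$ is bounded in a distance $\rho_\Phi$, which is one of
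\[
\rho_{\Phi,\infty}(\phi,\phi'):=\sup_s\rho_\cA(\phi(s),\phi'(s)),\qquad
\rho_{\Phi,\nu}(\phi,\phi'):=\int\rho_\cA(\phi(s),\phi'(s))\,\nu(ds).
\]
In the second case $\nu$ is a probability measure with $\mu_\phi\le\kappa\nu$ for all $\phi\in\Phi$. In the first case set $\kappa:=1$. Let $L_J:=\kappa\bigl(L_r+\frac{m^\star L_p}{2(1-\alpha)}\bigr)$.

\noindent\textbf{Zooming dimension.} Let $\cN_x(\Phi')$ be the least number of sets of diameter at most $x$ that cover $\Phi'$. Given constants $c_z\ge4$, $c_{z_1}$ and $c_{z_2}$, the zooming dimension $\dz$ is the least nonnegative exponent such that, for all $\gamma\in(0,1]$,
\begin{equation}\label{eq:zoom}
\cN_{\gamma/c_z}(\{\gamma<\Delta\le2\gamma\})\le c_{z_1}\gamma^{-\dz},\qquad
\cN_{\gamma/c_z}(\{\Delta\le\gamma\})\le c_{z_2}\gamma^{-\dz}.
\end{equation}
We take $\dz$ to be finite, since otherwise there is nothing to prove. The case $\gamma=1$ gives $\cN_{1/c_z}(\Phi)\le c_{z_2}$.

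\section{Algorithm}
We restate the algorithms of \citet{kar2024}. Let $\phi_t$ be the policy played at time $t$, so that $a_t=\phi_t(s_t)$. Let $N_t(\phi)$ count the plays of $\phi$ before time $t$, and $K_t(\phi)$ its episodes begun before time $t$. Let $\hat J_t(\phi)$ be the mean reward of these plays, or $0$ if there are none. Each algorithm specifies a radius $\diam_t(\phi)$, called the policy diameter, and an upper estimate $U_t(\phi)$ of $J(\phi)$. Initially no policy is active. At each time $t$ two steps are taken, with measurable choices throughout.
\begin{enumerate}
\item While some $\phi'\in\Phi$ has $\rho_\Phi(\phi,\phi')>\diam_t(\phi)$ for every active $\phi$, activate one such $\phi'$.
\item If no episode is in progress, select an active $\phi$ that maximizes $\Idx_t(\phi):=U_t(\phi)+L_J\diam_t(\phi)$, and begin an episode in which $\phi$ is played $1\vee N_t(\phi)$ times.
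\end{enumerate}
Step 1 terminates, because unplayed policies will have radius at least $1$ and $\cN_{1/c_z}(\Phi)$ is finite. In step 2, $K_t(\phi)=k\ge2$ forces $N_t(\phi)\ge2^{k-2}+1$, and hence
\begin{equation}\label{eq:K}
K_t(\phi)\le2\sqrt{N_t(\phi)}.
\end{equation}

\subsection{\mf}
\textbf{Policy diameter and index.} Take a constant $c_f$ with $c_f\iota\ge\log(2T/\delta)$. The choice in \citet{kar2024} qualifies, and so does $c_f=2$. Set
\[
\diam_t(\phi):=\frac{C}{1-\alpha}\left(\sqrt{\frac{c_f\iota}{1\vee N_t(\phi)}}+\frac{1+K_t(\phi)}{1\vee N_t(\phi)}\right),\qquad
U_t(\phi):=\hat J_t(\phi)+\diam_t(\phi).
\]

\subsection{\mb}\label{sec:mb}
Here $\cS=[0,1]^{d_\cS}$ with the Euclidean metric, $\cA$ lies in a finite-dimensional normed space, and each $\phi\in\Phi$ is $L_\phi$-Lipschitz with $L_\Phi:=\sup_\phi L_\phi<\infty$; see Remark~\ref{rem:conv}.

\noindent\textbf{Cells.} The cells of level $\ell\ge0$ are the dyadic cubes of side $2^{-\ell}$ that partition $\cS$. Their diameter is $\sigma_\ell:=\sqrt{d_\cS}\,2^{-\ell}$. Take a constant $c_b\ge2d_\cS^{1+d_\cS/2}$, and put $n_0:=0$ and $n_\ell:=\lceil c_b\iota\,\sigma_\ell^{-(d_\cS+2)}\rceil$ for $\ell\ge1$. Then
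\begin{equation}\label{eq:n}
n_{\ell+1}\ge4n_\ell\quad\text{and}\quad n_\ell\ge2\cdot2^{\ell d_\cS}\qquad(\ell\ge1).
\end{equation}
Each policy has its own partition of $\cS$ into active cells, initially $\{\cS\}$. When $\phi$ is played at time $t$, the sample $(s_t,s_{t+1})$ is stored in the active cell of $\phi$ that contains $s_t$. Once a cell of level $\ell$ holds $n_{\ell+1}$ samples, it is replaced by its children, each of which inherits all of them. Thus an active cell of level $\ell$ holds $m\in[n_\ell,n_{\ell+1})$ samples.

\noindent\textbf{Policy diameter.} Let $D_{\phi,t}(s)$ be the diameter of the active cell of $\phi$ that contains $s$ at time $t$. Set $\diam_t(\phi):=\mu_\phi(D_{\phi,t})$, and write $\bar D_{\phi,t}:=\max_sD_{\phi,t}(s)$.

\noindent\textbf{Confidence ball.} Let $\zeta$ be an active cell of level $\ell$ with $m$ samples. Let $\hat p_\zeta$ be the histogram of their next states, which spreads the empirical mass of each level-$\ell$ cell uniformly over that cell. Its confidence radius is
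\[
\eta_\zeta:=3(c_b\iota/m)^{1/(d_\cS+2)}+\bigl(3(1+L_\phi)L_p+C_p\bigr)\sigma_\ell,
\]
with $C_p$ as in Assumption~\ref{as:der}. If $m=0$, then $\hat p_\zeta$ is arbitrary and $\eta_\zeta=\infty$. Since $m\ge n_\ell$,
\begin{equation}\label{eq:eta}
\eta_\zeta\le C_\eta\sigma_\ell\quad\text{for }\ell\ge1,\qquad\text{where }C_\eta:=3+3(1+L_\Phi)L_p+C_p.
\end{equation}

\noindent\textbf{Index.} Let $\cQ$ consist of all cells of the finest level that is active for $\phi$. We identify vectors $v\in\mathbb R^\cQ$ with step functions on $\cS$. For $\xi\in\cQ$, with representative point $q(\xi)\in\xi$ and contained in the active cell $\zeta$, define
\[
(\cT v)(\xi):=r_\phi(q(\xi))+(1+L_\phi)L_r\diam(\zeta)+\max_\theta\theta(v).
\]
The maximum is over probability vectors $\theta$ on $\cQ$ with $\sum_{\xi'\in\cQ}|\theta(\xi')-\hat p_\zeta(\xi')|\le\eta_\zeta$. Fix any $\xi\in\cQ$ and set $U_t(\phi):=\limsup_i(\cT^i0)(\xi)/i$. \citet{kar2024} use the limit of the increments $(\cT^{i+1}0-\cT^i0)(\xi)$, which is the same number by Ces\`aro averaging.

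\section{Regret Analysis}\label{sec:regret}
We first record that $L_J$ is a Lipschitz constant of the average reward, and then state the two regret bounds. The statements of Theorems~\ref{thm:lip} and~\ref{thm:mf} are due to \citet{kar2024}.

\begin{thm}\label{thm:lip}
Under Assumptions~\ref{as:lip} and~\ref{as:erg}, $|J(\phi)-J(\phi')|\le L_J\rho_\Phi(\phi,\phi')$ for all $\phi,\phi'\in\Phi$.
\end{thm}

\begin{thm}\label{thm:mf}
Let Assumptions~\ref{as:lip} and~\ref{as:erg} hold, and let $c_z\ge2(2+L_J)$. With probability at least $1-\delta$, \mf\ satisfies
\[
\cR_\Phi(T)=\cO\bigl(\iota^{1/\deff}\,T^{1-1/\deff}+\iota\bigr),\qquad\deff=\dz+2.
\]
\end{thm}

The model-based bound uses the same two further assumptions as the original.

\begin{assum}[Smooth densities]\label{as:der}
Each $P_\phi(s,\cdot)$ has a Lebesgue density whose partial derivatives are at most $C_p$ in absolute value.
\end{assum}

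\begin{assum}\label{as:low}
There is $\kappa'>0$ such that $\mu_\phi\ge\kappa'\lambda$ for all $\phi\in\Phi$, where $\lambda$ is Lebesgue measure on $\cS$.
\end{assum}

Put $C_U:=2(1+L_\Phi)L_r+(H+1)C_\eta$.

\begin{thm}\label{thm:mb}
In the setting of Section~\ref{sec:mb}, let Assumptions~\ref{as:lip}, \ref{as:erg}, \ref{as:der} and~\ref{as:low} hold, and let $c_z\ge2(C_U+L_J)$. With probability at least $1-\delta$, \mb\ satisfies
\[
\cR_\Phi(T)=\cO\bigl(\iota^{1/\deff}\,T^{1-1/\deff}+\iota\bigr),\qquad\deff=2d_\cS+\dz+2.
\]
In particular, its regret is $\ctO\bigl(T^{1-1/(2d_\cS+\dz+3)}\bigr)$.
\end{thm}

The appendices contain the complete proofs, which share the following plan.

\begin{proof}[Proof outline]
For a played policy $\phi$, let $w(\phi):=\min_{0\le t\le T}\diam_t(\phi)$ be its smallest radius. We find constants $b\ge1$, $\beta\ge2$ and $w_0\in(0,1/c_z]$ such that, with probability at least $1-\delta$, every played policy has two properties:
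\begin{itemize}
\item[(P1)] $N_T(\phi)\le b\,\iota\,w(\phi)^{-\beta}$.
\item[(P2)] If $w(\phi)\le w_0$, then $\Delta(\phi)\le c_zw(\phi)$ and $J(\phi)-\hat J_T(\phi)\le b\,w(\phi)$.
\end{itemize}
Appendix~\ref{app:mf} does this for \mf\ with $\beta=2$, and Appendix~\ref{app:mb} for \mb\ with $\beta=2d_\cS+2$. By (P2) and separation, $\cO(x^{-\dz})$ policies have $w(\phi)$ of order $x$. By (P1) and (P2), each of them costs $\cO(\iota x^{1-\beta})$. The policies with $w(\phi)\le\eps$ cost $\cO(\eps T)$ together. Balancing these terms in Appendix~\ref{app:regret} gives $\deff=\dz+\beta$.
\end{proof}

\begin{remark}[The zooming dimension is unchanged]
\citet{kar2024} take $c_z=2(\max\{2,C_{ub}\}+L_J)$, where $C_{ub}=2(1+L_\Phi)L_r+\frac12C_\eta C_{\bar V}$. Their constant $C_{\bar V}$ is by its definition at least $2(m^\star+1)/(1-\alpha)\ge2(H+1)$. Hence $C_{ub}\ge C_U$, and both theorems apply to their $c_z$. They introduce $C_\eta$ as the constant in \eqref{eq:eta}, but print its value without the term $C_p$. That inequality needs the term, so we have restored it. This has no bearing on Theorem~\ref{thm:mf}.
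\end{remark}

\begin{remark}[Conventions for \mb]\label{rem:conv}
Section~\ref{sec:mb} makes explicit what the original proof uses. \citet{kar2024} describe $\cS$ as bounded, and compute with $2^{\ell d_\cS}$ cells of level $\ell$, each of volume $(\sigma_\ell/\sqrt{d_\cS})^{d_\cS}$. This is the unit cube, as in \citet{kar2025}. Their $c_z$ involves $L_\phi$, which requires a uniform bound $L_\Phi$. They leave the size of $c_b$ unspecified. Like their regret proof, ours concerns the exact diameter $\mu_\phi(D_{\phi,t})$. We do not analyze the computable substitute for it that they also suggest.
\end{remark}

\begin{remark}[Other metrics]
The proof of Theorem~\ref{thm:mf} works for any metric in which $J$ is $L_J$-Lipschitz. The proof of Theorem~\ref{thm:mb} also uses that $\cN_{w_0}(\Phi)$ is finite. This covering number can be very large, but it multiplies only the additive term $\iota$.
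\end{remark}

\section{Conclusion}
The regret of policy zooming is governed by two properties of the smallest radius of a policy: how fast it falls with the number of plays, and that it bounds the loss per play. For both algorithms, the Poisson equation of the true chain and the Azuma--Hoeffding inequality do most of the work of verifying them. This recovers the bound for \mf\ and improves the bound for \mb. We do not know whether $2d_\cS+\dz+2$ is the best effective dimension for the latter.

\appendix

\section{Consequences of Ergodicity}

\begin{lem}[Poisson equation]\label{lem:pois}
For each $\phi\in\Phi$ and bounded measurable $f$ there is a bounded measurable $h$, called the bias of $f$, with
\[
f+P_\phi h=\mu_\phi(f)+h,\qquad\spn(h)\le H\spn(f).
\]
\end{lem}
\begin{proof}
The series $h:=\sum_{t\ge0}(P_\phi^tf-\mu_\phi(f))$ converges uniformly and solves the equation. Assumption~\ref{as:erg} and \eqref{eq:tv} give $\spn(P_\phi^tf)\le C\alpha^t\spn(f)$. In particular $P_\phi^{m^\star}$ contracts spans by the factor $\alpha$. As $P_\phi$ never increases spans, also $\spn(P_\phi^tf)\le\alpha^{\lfloor t/m^\star\rfloor}\spn(f)$. Sum each of these two bounds over $t$.
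\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $h$ be the bias of $r_\phi$ under $\phi$. Integrating its equation against $\mu_{\phi'}=\mu_{\phi'}P_{\phi'}$ and using \eqref{eq:tv},
\[
J(\phi')-J(\phi)=\mu_{\phi'}\bigl(r_{\phi'}-r_\phi+(P_{\phi'}-P_\phi)h\bigr)
\le\bigl(L_r+\tfrac12HL_p\bigr)\int\rho_\cA(\phi(s),\phi'(s))\,\mu_{\phi'}(ds).
\]
The integral is at most $\kappa\rho_\Phi(\phi,\phi')$. Now exchange $\phi$ and $\phi'$.
\end{proof}

\section{Concentration Inequalities}
We quote two standard results.
\begin{itemize}
\item \emph{Azuma--Hoeffding} \citep[Lemma~A.7]{cbl2006}. If each of $n$ martingale differences lies in an interval of length $c$ determined by the past, then their sum exceeds $c\sqrt{nx}$ in absolute value with probability at most $2e^{-2x}$.
\item \emph{Efron--Stein} \citep[Chapter~3]{blm2013}. If a function of $k$ independent variables changes by at most $c$ when any one variable is changed, then its variance is at most $kc^2/2$.
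\end{itemize}
Let $\cF_t$ be the history up to and including $s_t$ and $\phi_t$.

\begin{lem}\label{lem:conc}
Fix $x>0$ and, for each $\phi\in\Phi$, a function $f_\phi:\cS\to[0,1]$. Let some time steps be marked, the mark of step $t$ being $\cF_t$-measurable. Each of the following holds with probability at least $1-2T^2e^{-2x}$.
\begin{itemize}
\item[(i)] For all $\phi$ and $n$, if $t_1<\dots<t_n<T$ are the first $n$ marked plays of $\phi$, then
\[
\Bigl|\sum_{j\le n}\bigl(f_\phi(s_{t_j+1})-P_\phi f_\phi(s_{t_j})\bigr)\Bigr|\le\sqrt{nx}.
\]
\item[(ii)] For all $\phi$ and $t\le T$,
\[
\Bigl|\sum_{i<t:\,\phi_i=\phi}\bigl(f_\phi(s_i)-\mu_\phi(f_\phi)\bigr)\Bigr|
\le H\bigl(\sqrt{xN_t(\phi)}+K_t(\phi)\bigr)\le H(\sqrt x+2)\sqrt{N_t(\phi)}.
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) Fix $\tau<T$ and $1\le n\le T$. Condition on $\cF_\tau$, which determines $\phi:=\phi_\tau$ and whether $\tau$ is its first play. If it is, the $t_j\ge\tau$ are stopping times. The summands, set to zero when there is no $j$-th marked play, are then martingale differences with conditional range at most $1$. Apply Azuma--Hoeffding and take a union bound over the $T^2$ pairs $(\tau,n)$.

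(ii) Let $h_\phi$ be the bias of $f_\phi$, shifted to take values in $[0,H]$. Then
\[
f_\phi(s_i)-\mu_\phi(f_\phi)=\bigl[h_\phi(s_{i+1})-P_\phi h_\phi(s_i)\bigr]+\bigl[h_\phi(s_i)-h_\phi(s_{i+1})\bigr].
\]
For the first bracket, apply (i) to $h_\phi/H$ with every step marked. The second telescopes within each episode to at most $H$ in absolute value. The last inequality is \eqref{eq:K}.
\end{proof}

\section{Analysis of \mf}\label{app:mf}
The first lemma applies to both algorithms.

\begin{lem}\label{lem:select}
Let an episode of $\phi$ begin at time $\tau$. If $U_\tau\ge J$ on all active policies and $U_\tau(\phi)\le J(\phi)+a\diam_\tau(\phi)$, then $\Delta(\phi)\le(a+L_J)\diam_\tau(\phi)$.
\end{lem}
\begin{proof}
Every $\phi'\in\Phi$ is within $\diam_\tau(\psi)$ of some active $\psi$. By Theorem~\ref{thm:lip} and the selection rule,
\[
J(\phi')\le\Idx_\tau(\psi)\le\Idx_\tau(\phi)\le J(\phi)+(a+L_J)\diam_\tau(\phi).
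\]
Take the supremum over $\phi'$.
\end{proof}

\begin{lem}\label{lem:mf}
Under the hypotheses of Theorem~\ref{thm:mf}, with probability at least $1-\delta$, (P1) and (P2) hold with $\beta=2$, $w_0=1/c_z$ and $b=\bigl(C(\sqrt{c_f}+3)/(1-\alpha)\bigr)^2$.
\end{lem}
\begin{proof}
By \eqref{eq:K}, a played policy has $w(\phi)\le\diam_T(\phi)\le\sqrt{b\iota/N_T(\phi)}$, which is (P1).

Apply Lemma~\ref{lem:conc}(ii) to $r_\phi$ with $x=c_f\iota$. It fails with probability at most $\delta^2/2$. Otherwise $|\hat J_t-J|\le\diam_t$ for all policies and times, including unplayed policies, whose radius is at least $1$. So Lemma~\ref{lem:select} applies with $a=2$ at the start of every episode.

Fix a played $\phi$ and a time $t\le T$. Let $\tau\le t$ be the latest start of an episode of $\phi$, or let $\tau$ be its first start if there has been none. Then $1\vee N_t(\phi)\le2(1\vee N_\tau(\phi))$ and $K_t(\phi)\ge K_\tau(\phi)$, so $\diam_\tau(\phi)\le2\diam_t(\phi)$. Minimizing over $t$ gives $\Delta(\phi)\le2(2+L_J)w(\phi)\le c_zw(\phi)$. Finally, since $x\ge1$, Lemma~\ref{lem:conc}(ii) gives $J(\phi)-\hat J_T(\phi)\le3H\sqrt{x/N_T(\phi)}\le3w(\phi)$.
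\end{proof}

\section{Analysis of \mb}\label{app:mb}
Throughout this appendix the hypotheses of Theorem~\ref{thm:mb} hold and $d:=d_\cS$. We define a good event, bound the index, and then bound the sizes of the cells. Let $V_{\phi,t}(\zeta)$ count the times $i<t$ with $\phi_i=\phi$ and $s_i\in\zeta$.

\begin{lem}\label{lem:good}
There is an event $\cG$ of probability at least $1-\delta$ on which, for all $\phi$ and $t\le T$,
\begin{align}
N_t(\phi)\,|\hat J_t(\phi)-J(\phi)|&\le4H\sqrt{\iota N_t(\phi)},\label{eq:G1}\\
|V_{\phi,t}(\zeta)-N_t(\phi)\mu_\phi(\zeta)|&\le4H\sqrt{\iota N_t(\phi)}&&\text{if $\zeta$ is ever active,}\label{eq:G2}\\
\norm{\hat p_\zeta-P_\phi(s,\cdot)}&\le\eta_\zeta&&\text{if $\zeta$ is active for $\phi$ at time $t$ and $s\in\zeta$.}\label{eq:G3}
\end{align}
\end{lem}
\begin{proof}
Only levels with $n_\ell\le T$ can be reached, and by \eqref{eq:n} they contain at most $T$ cells in total. Apply Lemma~\ref{lem:conc}(ii) with $x=3\iota$ to $r_\phi$ and to the indicator of each such cell. This gives \eqref{eq:G1} and \eqref{eq:G2}. Next, for each such cell $\zeta$, of level $\ell$, mark the steps whose sample is stored in $\zeta$ or in an ancestor of $\zeta$. With $M:=2^{\ell d}$ and $x=4M\iota$, apply Lemma~\ref{lem:conc}(i) to the indicator of each of the $2^M$ unions of level-$\ell$ cells. Since $2^Me^{-8M\iota}\le e^{-6\iota}$, the total failure probability is at most $(2T+1)\,2T^2e^{-6\iota}\le\delta$.

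It remains to deduce \eqref{eq:G3}. Let $\zeta$ hold the samples from times $t_1,\dots,t_m$, and put $y:=(c_b\iota/m)^{1/(d+2)}$. We may assume $y\le\sigma_\ell$, since otherwise $\ell=0$ and $\eta_\zeta>2$. Let $\Pi$ spread the mass of each level-$\ell$ cell uniformly over that cell; this map does not increase $\norm{\cdot}$. With $\bar p:=\frac1m\sum_jP_\phi(s_{t_j},\cdot)$,
\[
\norm{\hat p_\zeta-P_\phi(s,\cdot)}\le\norm{\hat p_\zeta-\Pi\bar p}+\norm{\bar p-P_\phi(s,\cdot)}+\norm{\Pi P_\phi(s,\cdot)-P_\phi(s,\cdot)}.
\]
The first term is twice the largest discrepancy on a union of level-$\ell$ cells. As $My^d\le d^{d/2}\le c_b/2$, it is at most $4\sqrt{M\iota/m}=4y\sqrt{My^d/c_b}\le3y$.

For the second term, a sample first stored at level $k$ has $\rho_\cS(s_{t_j},s)\le\sigma_k$, and exactly $n_k$ samples were first stored at levels below $k$. By \eqref{eq:n},
\[
\sum_j\rho_\cS(s_{t_j},s)\le m\sigma_\ell+\sum_{k=1}^{\ell}n_k(\sigma_{k-1}-\sigma_k)\le m\sigma_\ell+2n_\ell\sigma_\ell\le3m\sigma_\ell.
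\]
So this term is at most $3(1+L_\phi)L_p\sigma_\ell$.

For the third term, evaluate the density of $P_\phi(s,\cdot)$ at a uniform point of a level-$\ell$ cell. Changing one coordinate changes the value by at most $C_p2^{-\ell}$. By Efron--Stein, its mean absolute deviation is at most $C_p\sigma_\ell$. The volumes of the cells sum to $1$, so the third term is at most $C_p\sigma_\ell$.
\end{proof}

\begin{lem}[Two-sided bound on the index]\label{lem:index}
On $\cG$, $U_t(\phi)\ge J(\phi)$ for all $\phi$ and $t$. If moreover $HC_U\bar D_{\phi,t}\le1$, then $U_t(\phi)\le J(\phi)+C_U\diam_t(\phi)$.
\end{lem}
\begin{proof}
The operator $\cT$ is monotone and commutes with adding constants. So if $\cT v\ge v+g$ for a vector $v$ and a number $g$, then $\cT^i0\ge ig-\spn(v)$, and $U_t(\phi)\ge g$. Likewise $\cT v\le v+g$ implies $U_t(\phi)\le g$. Let $s\in\xi\in\cQ$, and let $\zeta\supseteq\xi$ be the active cell. By \eqref{eq:G3}, the vector $\theta_s:=(P_\phi(s,\xi'))_{\xi'\in\cQ}$ is admissible in the definition of $(\cT v)(\xi)$. Also $|r_\phi(q(\xi))-r_\phi(s)|\le(1+L_\phi)L_rD_{\phi,t}(s)$.

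\emph{Lower bound.} Let $h$ be the bias of $r_\phi$, and put $v(\xi):=\sup_\xi h$, so that $v\ge h$. Choosing $\theta_s$ gives
\[
(\cT v)(\xi)\ge r_\phi(s)+P_\phi h(s)=J(\phi)+h(s).
\]
The supremum over $s\in\xi$ yields $\cT v\ge v+J(\phi)$.

\emph{Upper bound.} Now let $h$ be the bias of $f:=r_\phi+C_UD_{\phi,t}$, and put $v(\xi):=\inf_\xi h$. Then $v\le h$ and
\[
\spn(v)\le\spn(h)\le H(1+C_U\bar D_{\phi,t})\le H+1.
\]
Every admissible $\theta$ is within $2\eta_\zeta$ of $\theta_s$, so $\theta(v)\le P_\phi h(s)+(H+1)\eta_\zeta$ by \eqref{eq:tv}. Since $\bar D_{\phi,t}<1$, all active cells have positive level, and \eqref{eq:eta} applies. Therefore
\[
(\cT v)(\xi)\le r_\phi(s)+\underbrace{\bigl(2(1+L_\Phi)L_r+(H+1)C_\eta\bigr)}_{=\,C_U}D_{\phi,t}(s)+P_\phi h(s)=\mu_\phi(f)+h(s).
\]
The infimum over $s\in\xi$ yields $\cT v\le v+\mu_\phi(f)$, and $\mu_\phi(f)=J(\phi)+C_U\diam_t(\phi)$.
\end{proof}

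Let $Y$ be the positive root of $\kappa'd^{-d/2}Y^2=2^{d+2}c_b+4H\sqrt d\,Y$.

\begin{lem}[Cell sizes]\label{lem:cells}
On $\cG$, the following hold for every $\phi$.
\begin{itemize}
\item[(i)] $N_t(\phi)\,\bar D_{\phi,t}^{\,2d+2}\le Y^2\iota$ for all $t\le T$.
\item[(ii)] If an episode of $\phi$ occupies the times $\tau,\dots,t-1$, with $N_\tau(\phi)\ge1$ and $HY\bar D_{\phi,\tau}\le1$, then $\diam_t(\phi)\ge\frac12\diam_\tau(\phi)$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $\zeta$ be active at time $t$, with level $\ell$, and put $n:=N_t(\phi)$. Every visit to $\zeta$ under $\phi$ is among its samples, so $V_{\phi,t}(\zeta)\le n_{\ell+1}-1\le c_b\iota(2/\sigma_\ell)^{d+2}$. Assumption~\ref{as:low} and \eqref{eq:G2} give
\[
n\kappa'd^{-d/2}\sigma_\ell^d\le c_b\iota(2/\sigma_\ell)^{d+2}+4H\sqrt{\iota n}.
\]
Multiply by $\sigma_\ell^{d+2}/\iota$ and put $y:=\sigma_\ell^{d+1}\sqrt{n/\iota}$. As $\sigma_\ell\le\sqrt d$, we get $\kappa'd^{-d/2}y^2\le2^{d+2}c_b+4H\sqrt d\,y$. Hence $y\le Y$.

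(ii) Let $\zeta$ be active at time $\tau$, with level $\ell$, and put $n:=N_\tau(\phi)$, so that $N_t(\phi)\le2n$. By \eqref{eq:G2} at times $t$ and $\tau$, and then by (i),
\[
V_{\phi,t}(\zeta)-2V_{\phi,\tau}(\zeta)\le4(\sqrt2+2)H\sqrt{\iota n}\le14\,(HY\sigma_\ell)\,\iota\,\sigma_\ell^{-(d+2)}\le n_{\ell+1}.
\]
The last step uses $HY\sigma_\ell\le1$ and $2^{d+2}c_b\ge16$. Since $V_{\phi,\tau}(\zeta)<n_{\ell+1}$, the episode visits $\zeta$ fewer than $2n_{\ell+1}$ times. Splitting a child of $\zeta$ would take at least $n_{\ell+2}-n_{\ell+1}\ge3n_{\ell+1}$ visits. Thus $D_{\phi,t}\ge\frac12D_{\phi,\tau}$ pointwise, and we integrate against $\mu_\phi$.
\end{proof}

\begin{lem}\label{lem:mb}
Let $\eps_0:=1/(H\max\{C_U,Y\})$. On $\cG$, (P1) and (P2) hold with $\beta=2d+2$, $w_0=\min\{1/c_z,\ \eps_0^{d+1}/Y\}$ and $b=\max\{Y^2,4H\}$.
\end{lem}
\begin{proof}
Partitions are only ever refined, so $w:=w(\phi)=\diam_T(\phi)\le\bar D_{\phi,T}$. Hence Lemma~\ref{lem:cells}(i) gives (P1).

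Suppose $w\le w_0$. Some cell active at time $T$ has diameter $\sigma_\ell\le w<1$. Then $\ell\ge1$ and $N_T(\phi)\ge n_\ell\ge2\iota w^{-2}$, so \eqref{eq:G1} gives $J(\phi)-\hat J_T(\phi)\le4Hw$. Let $\tau$ be the start of the last episode of $\phi$. As $N_T(\phi)\ge2$, this is not its first episode, and so $N_\tau(\phi)\ge N_T(\phi)/2\ge\iota w^{-2}$. By Lemma~\ref{lem:cells}(i), $\bar D_{\phi,\tau}^{\,d+1}\le Yw\le\eps_0^{d+1}$. Thus Lemmas~\ref{lem:index} and~\ref{lem:cells}(ii) both apply at time $\tau$, and Lemma~\ref{lem:select} gives
\[
\Delta(\phi)\le(C_U+L_J)\diam_\tau(\phi)\le2(C_U+L_J)w\le c_zw.\qedhere
\]
\end{proof}

\section{Proofs of the Regret Bounds}\label{app:regret}

\begin{prop}\label{prop:count}
Consider a sample path on which every played policy satisfies (P1) and (P2). With $\deff:=\dz+\beta$,
\[
\cR_\Phi(T)\le(c_z+b)\bigl(1+2b(c_{z_1}+c_{z_2})\bigr)\,\iota^{1/\deff}\,T^{1-1/\deff}+b\,w_0^{-\beta}\cN_{w_0}(\Phi)\,\iota.
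\]
\end{prop}
\begin{proof}
The regret is the sum, over played policies, of the costs $N_T(\phi)(J^\star-\hat J_T(\phi))$. If $\phi'$ was activated after $\phi$, then $\rho_\Phi(\phi,\phi')>w(\phi)$. Hence
\begin{equation}\label{eq:sep}
\text{a set of diameter at most $x$ contains at most one played policy with $w(\phi)>x$.}
\end{equation}
In particular, at most $\cN_{w_0}(\Phi)$ played policies have $w(\phi)>w_0$. By (P1) each costs at most $N_T(\phi)\le b\iota w_0^{-\beta}$. This is the second term of the bound.

By (P2), each remaining policy costs at most $(c_z+b)N_T(\phi)w(\phi)$. Put $\eps:=(\iota/T)^{1/\deff}$. Those with $w(\phi)\le\eps$ cost at most $(c_z+b)\eps T$ together. Group the others according to $w(\phi)\in(x,2x]$, where $x=2^j\eps<w_0$ and $j\ge0$. By (P2), such a group lies in $\{\Delta\le2\gamma\}$ with $\gamma:=c_zx\in[x,1]$. By \eqref{eq:zoom} and \eqref{eq:sep}, it has at most $(c_{z_1}+c_{z_2})x^{-\dz}$ members. By (P1), each member costs at most $(c_z+b)b\iota x^{1-\beta}$. Finally, since $\deff\ge2$,
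\[
\sum_{j\ge0}\iota\,(2^j\eps)^{1-\deff}\le2\iota\,\eps^{1-\deff}=2\eps T,\qquad\text{and}\qquad\eps T=\iota^{1/\deff}\,T^{1-1/\deff}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Combine Lemma~\ref{lem:mf} with Proposition~\ref{prop:count}, and recall that $\cN_{1/c_z}(\Phi)\le c_{z_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mb}]
Combine Lemmas~\ref{lem:good} and~\ref{lem:mb} with Proposition~\ref{prop:count}. The constants $b$ and $w_0$ do not depend on $T$ or $\delta$, so it remains to see that $\cN_{w_0}(\Phi)<\infty$. For either choice of distance, $\rho_\Phi\le\rho_{\Phi,\infty}\le\rho_\Phi+2L_\Phi\sqrt{d_\cS}$. Thus $\Phi$ is a uniformly bounded family of $L_\Phi$-Lipschitz maps from the cube into a finite-dimensional normed space. By the Arzel\`a--Ascoli theorem it is totally bounded in $\rho_{\Phi,\infty}$, and hence in $\rho_\Phi$.
\end{proof}

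\end{document}
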